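# Distributional Reinforcement Learning with Tilted Losses: Which Convex Losses Keep the Bellman Contraction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based distributional reinforcement learning (RL) rests on one property: a Bellman backup shrinks the largest error among the quantiles by the discount factor. Agents are nevertheless often trained with smoother losses. We give a necessary and sufficient condition for an arbitrary family of coercive convex losses of the residual to have this property at every discount factor. Up to limits, the family must contain every linear tilt of its extreme losses, and the cone it generates must be stable under discounting. In particular, the usual asymmetric reweighting works only for the $L_1$ loss.

The condition becomes explicit in two cases. For non-crossing Lipschitz losses with countably many extra limits, the contractive distances are $\infty$-Wasserstein distances smoothed by self-decomposable noise. For well-conditioned, asymptotically quadratic losses that depend linearly on their index, the only solutions besides the mean are tilts of one expectile loss smoothed by such noise. From the simplest solution we derive an $L_2$ temporal difference method for tabular policy evaluation with bounded rewards. It converges almost surely, and its limit has the correct mean and never underestimates the variance.

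## 1 Introduction

Distributional RL estimates the law of the return, often through statistics that minimize a family of losses (Bellemare et al., 2023). Quantiles are the best understood choice. The largest gap between two quantile functions is the $\infty$-Wasserstein distance $W_\infty$, in which the Bellman operator is a $\gamma$-contraction. This fact underlies the convergence theory of quantile dynamic programming and temporal difference (TD) learning (Dabney et al., 2018; Rowland et al., 2024).

Smooth losses are easier to optimize. However, Jullien et al. (2025) observe that agents trained with the quantile Huber loss, or naively with expectile losses, learn collapsed distributions. They pair expectile regression with a learned map from quantile fractions to expectile fractions, and prove that their operator tends pointwise to the Bellman operator as the number of fractions grows. They do not obtain a contraction. Their work raises a general question: *which losses keep the contraction that quantile regression enjoys, and is an $L_2$ loss among them?*

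The answer depends on how the family is generated from a base loss. The quantile loss has two forms,
$$|\tau-\mathbb 1_{x<0}|\,|x| \;=\; \tfrac12|x|+(\tau-\tfrac12)x .$$
The first *reweights* the two sides of the base loss, and the second *tilts* it by a linear term. Expectile and quantile Huber regression generalize the first form. We show that the contraction comes from the second.

We make the following contributions:

- We characterize all families of coercive convex residual losses whose statistics contract in sup norm at every discount factor (Theorem 2). Among reweighted families, only quantiles qualify (Corollary 3). For expectile and quantile Huber losses, one backup can amplify errors without bound (Proposition 7).
- Under the regularity assumptions of Section 4.2, we classify the solutions of $L_1$ type and of $L_2$ type (Theorems 4 and 5). Both are described by Lévy's self-decomposable laws.
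- We give a tabular TD method based on tilted expectiles, with almost sure convergence, a finite-sample bound and no collapse (Theorem 6). Its map from learned values to quantile fractions is explicit.

## 2 Background

### 2.1 Distributional reinforcement learning

We evaluate a fixed policy in a finite Markov decision process (MDP) with bounded rewards and discount $\gamma\in(0,1)$. Actions are absorbed into the state space $\mathcal S$. Let $\mathscr P$ be the set of compactly supported laws on $\mathbb R$. We write $\mu[f]=\int f\,d\mu$, and $\mu+\varepsilon$ for the translate of $\mu$ by $\varepsilon$.

For $\eta\in\mathscr P^{\mathcal S}$, the backup $\mathcal T\eta(s)$ is the law of $R+\gamma Z(S')$. Here $(R,S')$ is a transition from $s$, and the variables $Z(s')\sim\eta(s')$ are independent of it. The return distribution $\eta^\pi$ is the fixed point of $\mathcal T$.

### 2.2 Regression with convex losses

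Let $\mathcal M$ be the set of nondecreasing right-continuous functions $\mathbb R\to\mathbb R$. Convergence in $\mathcal M$ means convergence at the continuity points of the limit, or equivalently in $L^1_{\rm loc}$.

A *score* is a function $\psi\in\mathcal M$ that takes both strictly negative and strictly positive values. Scores are exactly the right derivatives of coercive convex losses $\ell$. The statistic $\rho_\psi(\mu)$ is the largest minimizer of $\theta\mapsto\mu[\ell(\cdot-\theta)]$, so
$$\rho_\psi(\mu)\ge\theta\iff\mu[\psi(\cdot-\theta)]\ge0. \tag{1}$$
Quantiles have scores $\tau-\mathbb 1_{x<0}$, and expectiles have scores $|\tau-\mathbb 1_{x<0}|\,x$.

A *copy* of $\psi$ is a score $a\psi(\cdot-b)$ with $a>0$. Its statistic is $\rho_\psi-b$. A *tilt* of $f\in\mathcal M$ is a score $f-t$ with $\inf f<t<\sup f$.

### 2.3 Contractive families

A nonempty family $\Psi$ of scores defines a pseudometric and a preorder on $\mathscr P$:
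$$d_\Psi(\mu,\nu)=\sup_{\psi\in\Psi}|\rho_\psi(\mu)-\rho_\psi(\nu)|,\qquad \mu\preceq\nu\iff\rho_\psi(\mu)\le\rho_\psi(\nu)\ \text{ for all }\psi\in\Psi .$$
Each statistic is monotone and commutes with translations, so $d_\Psi\le W_\infty<\infty$.

We call $\Psi$ **contractive** if, for every MDP as above, every $\gamma\in(0,1)$ and all $\eta,\eta'\in\mathscr P^{\mathcal S}$,
$$\max_s d_\Psi(\mathcal T\eta(s),\mathcal T\eta'(s))\le\gamma\max_s d_\Psi(\eta(s),\eta'(s)).$$
This is a property of the statistics, independent of any imputation strategy. Its failure does not by itself imply that an algorithm diverges.

## 3 Related Work

### 3.1 Statistics in distributional reinforcement learning

The $W_\infty$ contraction is due to Bellemare et al. (2017). Dabney et al. (2018) and Rowland et al. (2024) use it to analyze quantile methods, and Cheng et al. (2026) give finite-sample bounds for quantile TD learning.

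The closest classifications concern different properties. Rowland et al. (2019) show that moments are essentially the only finite Bellman-closed families of expectations, and they introduce imputation for expectiles. Marthe et al. (2023) determine which single continuous functionals can be optimized by undiscounted dynamic programming. Pires et al. (2025) study this question with an augmented state, through invariance under mixtures and discounting. The same two invariances drive our proof. For us, however, closedness is not the obstacle: the expectile function determines the distribution, and yet its backup is unstable.

### 3.2 Asymmetric losses and stochastic orders

Reweighted losses go back to Newey and Powell (1987) and Breckling and Chambers (1988). The statistics in (1) are shortfall risk measures up to sign, and a tilt changes their acceptance threshold (Föllmer and Schied, 2002; Weber, 2006). Tilts of a bounded score give convolution-smoothed quantiles (Fernandes et al., 2021). We claim none of these statistics as new.

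We borrow the link between nonexpansiveness and monotonicity from Crandall and Tartar (1980). Describing a mixture-invariant order by a cone of utilities is standard (Müller, 1997; Dubra et al., 2004), and Lemma 9 is a local-utility argument in the spirit of Machina (1982). Our main new step shows that a contractive family must contain, up to limits, every tilt of each extreme element of that cone.

## 4 Method

### 4.1 Characterization of contractive families

All proofs are in the appendix. We first translate contraction into a statement about the set
$$\mathcal D=\{f\in\mathcal M:\ \mu\preceq\nu\ \Rightarrow\ \mu[f]\le\nu[f]\}.$$

**Lemma 1.** *The set $\mathcal D$ is a closed, translation-invariant convex cone containing the constants. The family $\Psi$ is contractive if and only if $\psi(\gamma\,\cdot)\in\mathcal D$ for all $\psi\in\Psi$ and $\gamma\in(0,1)$.*

The main theorem replaces this by a condition on the losses alone. Let $\overline\Psi$ be the set of scores that are limits of copies of members of $\Psi$. Let $\mathcal C$ be the smallest closed convex cone in $\mathcal M$ containing those copies and all constants. A nonconstant $g\in\mathcal C$ is *extreme* if $g=f_1+f_2$ with $f_1,f_2\in\mathcal C$ forces $f_1=ag+\text{const}$ for some $a$.

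**Theorem 2.** *A nonempty family $\Psi$ of scores is contractive if and only if both of the following hold:*

*(a) every tilt of every extreme element of $\mathcal C$ belongs to $\overline\Psi$;*

*(b) $\psi(\gamma\,\cdot)\in\mathcal C$ for all $\psi\in\Psi$ and $\gamma\in(0,1)$.*

*In that case $\mathcal C=\mathcal D$.*

No smoothness or parametrization of the family is assumed. Condition (a) reflects random transitions, and condition (b) reflects discounting. The first already rules out the usual way of smoothing quantile regression.

**Corollary 3.** *Let $\ell$ be a convex loss with unique minimum $\ell(0)=0$. The family $|\tau-\mathbb 1_{x<0}|\,\ell(x)$, $\tau\in(0,1)$, is contractive if and only if $\ell$ is linear on each side of $0$, in which case its statistics are the quantiles.*

### 4.2 Losses of $L_1$ type and $L_2$ type

A random variable $N$ is *self-decomposable* if, for every $\gamma\in(0,1)$, it has the law of $\gamma N+N_\gamma$ for some $N_\gamma$ independent of $N$. Constant and Gaussian variables are examples.

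We call $\Psi$ *non-crossing* if, of any two of its statistics, one is at most the other on all of $\mathscr P$. We call it *tame* if adding countably many scores to $\Psi$ makes every element of $\overline\Psi$ a copy of a member. For example, suppose that the losses are uniquely minimized at $0$ and that their scores depend continuously on a fraction in an interval. The family is then tame whenever each end of the interval has at most one limiting score up to scale.

**Theorem 4.** *Let $\Psi$ be a non-crossing, tame family of bounded scores, that is, of Lipschitz losses. Then $\Psi$ is contractive if and only if there is a self-decomposable $N$ such that*
$$d_\Psi(\mu,\nu)=W_\infty(Z+N,\,Z'+N)\qquad\text{for all }\mu,\nu\in\mathscr P,$$
*where $Z\sim\mu$ and $Z'\sim\nu$ are independent of $N$. In that case $N$ can be chosen so that $\Psi$ contains copies of all but countably many tilts of the CDF of $-N$.*

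The same laws appear for quadratic losses. The dimension assumption below holds whenever the index enters the loss linearly, as it does under both reweighting and tilting.

**Theorem 5.** *Suppose that $\Psi$ spans a space of dimension at most two. Suppose also that its members are Lipschitz, that their derivatives take values in a common compact subset of $(0,\infty)$, and that each derivative has limits at $\pm\infty$. Then $\Psi$ is contractive if and only if one of the following holds:*

*(i) all members are affine, so that every statistic is the mean plus a constant;*

*(ii) up to positive factors, $\Psi=\{g-t:t\in E\}$ with $E$ dense in $\mathbb R$ and*
$$g'=(1-\tau)(1-G)+\tau G\quad\text{a.e.},$$
*where $\tau\in(0,1)\setminus\{\frac12\}$ and $G$ is the CDF of a self-decomposable law.*

The choice $G=\mathbb 1_{x\ge0}$ gives a pure $L_2$ family: fix one expectile fraction and vary the tilt. We call its statistics *tilted expectiles*.

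### 4.3 A practical implementation: tilted expectile TD

Fix $\tau\in(0,\frac12)$, and set
$$\varphi(x)=\max\{\tau x,(1-\tau)x\},\qquad L_\mu(b)=\mu[\varphi(b-\cdot)].$$
The tilted expectile of index $c$ minimizes $\frac12\mathbb E\big[|\tau-\mathbb 1_{Z<\theta}|(Z-\theta)^2\big]-c\theta$, so it solves $L_\mu(\theta)=c$. The right derivative of $L_\mu$ is $\tau+(1-2\tau)F_\mu$, where $F_\mu$ is the CDF. Quantile fractions can therefore be read from the spacing of tilted expectiles, with no mapper to learn.

Let rewards lie in $[0,1]$, put $H=1/(1-\gamma)$, and take an integer $K\ge4H+2$. We use the indices
$$c_i=-(\tau+\Delta)H+(i-1)\Delta\quad(1\le i\le K),\qquad \Delta=\frac{H}{K-1-2H}\le\frac{2H}K .$$
For any $\theta\in\mathbb R^K$, sorted or not, define
$$I_\theta(b)=\min_{\lambda}\{\lambda\cdot c+\varphi(b-\lambda\cdot\theta)\},$$
where $\lambda$ ranges over probability vectors. This is the lower convex hull of the points $(\theta_j,c_j)$, with slopes restricted to $[\tau,1-\tau]$. Let $\eta_\theta$ be the law with CDF $(I_\theta'-\tau)/(1-2\tau)$, using the right derivative. Its atoms are among the $\theta_j$.

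**Algorithm 1 (tilted expectile TD update).** Given a transition $(s,r,s')$ and a step size $\alpha$, set, simultaneously for all $i$,
$$\theta_i(s)\leftarrow\theta_i(s)+\alpha\Big[c_i-\gamma\, I_{\theta(s')}\Big(\frac{\theta_i(s)-r}{\gamma}\Big)\Big].$$

If $\lambda$ attains the minimum, this is a gradient step on the expectile loss with target $r+\gamma\lambda\cdot\theta(s')$ and tilt $c_i-\gamma\lambda\cdot c$.

**Theorem 6.** *In the setting of this subsection, the expected increment of Algorithm 1 has a unique zero $\theta^*$, and the following hold.*

*(i) Suppose that each update uses a fresh transition from its state, and that the step sizes lie in $[0,1]$, are chosen before that transition is seen, and satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ at every state. Then the iterates converge to $\theta^*$ almost surely from any initialization.*

*(ii) Put $\beta=\tau(1-\gamma)$ and $B=H(1+2\Delta/\tau)$. Suppose that round $n$ updates all states with fresh transitions and step size $\alpha_n=1/(1+\beta n)$. For each $n\ge1$, with probability at least $1-\delta$,*
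$$\|\theta^{(n)}-\theta^*\|_\infty\le\frac{\|\theta^{(0)}-\theta^*\|_\infty}{1+\beta n}+3B\sqrt{\frac{\log(2nK|\mathcal S|/\delta)}{2\beta^3n}}.$$

*(iii) For every $s$, the law $\eta_{\theta^*(s)}$ dominates $\eta^\pi(s)$ in convex order. In particular, it has the same mean and at least the same variance. Moreover,*
$$W_2\big(\eta_{\theta^*(s)},\eta^\pi(s)\big)\le\frac{H^{3/2}}{\tau K}.$$

No reward density is needed. For comparison, the standard bound for the quantile fixed point is of order $H^2/K$ in $W_1$ (Rowland et al., 2024).

## 5 Examples

### 5.1 A three-state MDP

For the two smooth losses studied by Jullien et al. (2025), the failure of contraction is severe. Let $s_0$ move to the absorbing states $s_1$ and $s_2$ with probability $\frac12$ each, and let all rewards be zero.

**Proposition 7.** *Let $\Psi$ be the expectile family. For every $\gamma\in(0,1)$ and $h\in(0,\frac14]$, there are $\eta,\eta'$ finitely supported in $[-1,1]$ with*
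$$\max_s d_\Psi(\eta(s),\eta'(s))\le2h^2,\qquad d_\Psi(\mathcal T\eta(s_0),\mathcal T\eta'(s_0))\ge\gamma h/4.$$
*Thus $\mathcal T$ is not Lipschitz for $d_\Psi$. It is not Lipschitz for the quantile Huber family either, at any threshold $\kappa>0$.*

Each expectile is continuous in $W_1$. Hence no sequence of operators that tends pointwise to $\mathcal T$ in $W_1$ is uniformly Lipschitz in the expectile distance, whether its imputation is solved for or learned.

### 5.2 Common losses

The table shows which families are contractive.

| Base loss | Reweighted | Tilted |
|---|---|---|
| Absolute value | yes | yes (the same statistics) |
| Square | no | yes (only the mean) |
| Asymmetric square, fixed $\tau\ne\frac12$ | no | yes |
| Huber | no | no |
| $\log\cosh x$ | no | yes |
| $\sqrt{1+x^2}-1$ | no | yes |

The reweighted column is Corollary 3, and the tilted quadratic entries follow from Theorem 5. The last three scores are affine images of uniform, logistic and scaled Student $t_2$ CDFs. Logistic and Student laws are self-decomposable (Halgreen, 1979; Steutel and van Harn, 2004), and the sufficiency proof of Theorem 4 does not use tameness. The tilted Huber family is non-crossing, and every score in its closure is a copy of a member. It fails because the uniform law is not infinitely divisible, hence not self-decomposable.

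## 6 Conclusion

We characterized the families of convex residual losses whose statistics contract in sup norm at every discount factor. Tilting is what makes quantile regression contractive, and tilting an expectile loss gives a convergent $L_2$ method that does not collapse. Our results concern tabular policy evaluation, and we report no experiments. Contraction at a single fixed discount, weighted norms and function approximation remain open.

## Appendix

Sections A to G prove the seven results in the order in which they were stated.

### A Proof of Lemma 1

The set $\mathcal D$ is clearly a convex cone containing the constants. It is translation-invariant because $\preceq$ is.

If $f_n\to f$ in $\mathcal M$ and $\mu\in\mathscr P$, bounded convergence gives
$$\mu[f_n(\cdot-b)]\to\mu[f(\cdot-b)]\quad\text{for all but countably many }b. \tag{2}$$
The exceptions are those $b$ for which an atom of $\mu$ meets a jump of $f(\cdot-b)$. Also, $b\mapsto\mu[f(\cdot-b)]$ is left-continuous. Letting $n\to\infty$ and then $b\uparrow0$ shows that $\mathcal D$ is closed.

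*Sufficiency.* Let $\varepsilon=\max_sd_\Psi(\eta(s),\eta'(s))$, so that $\eta(s)\preceq\eta'(s)+\varepsilon$ for all $s$. Every function $x\mapsto\psi(r+\gamma x-\theta)$ lies in $\mathcal D$. Conditioning on $(R,S')$ gives
$$\mathcal T\eta(s)[\psi(\cdot-\theta)]\le(\mathcal T\eta'(s)+\gamma\varepsilon)[\psi(\cdot-\theta)].$$
By (1), $\mathcal T\eta(s)\preceq\mathcal T\eta'(s)+\gamma\varepsilon$. Exchanging $\eta$ and $\eta'$ gives the contraction.

*Necessity.* Suppose $\psi(\gamma\,\cdot)\notin\mathcal D$. Then there are $\mu\preceq\nu$ and $t\ne0$ with $\mu[\psi(\gamma\,\cdot)]>t>\nu[\psi(\gamma\,\cdot)]$. Since $\psi$ takes both signs, we can choose $y$ and $p\in(0,1)$ with $pt+(1-p)\psi(\gamma y)=0$.

Let $s_0$ move to $s_1,s_2$ with probabilities $p,1-p$ and zero reward. Take $\eta=(\delta_0,\mu,\delta_y)$ and $\eta'=(\delta_0,\nu,\delta_y)$. Then $\mathcal T\eta(s_0)[\psi]>0>\mathcal T\eta'(s_0)[\psi]$, so
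$$\rho_\psi(\mathcal T\eta(s_0))\ge0>\rho_\psi(\mathcal T\eta'(s_0)).$$
Put $\varepsilon=d_\Psi(\mu,\nu)$. As $\mu\preceq\nu$, the distance between $\eta+\varepsilon$ and $\eta'$ is at most $\varepsilon$ at every state. Their backups are $\mathcal T\eta+\gamma\varepsilon$ and $\mathcal T\eta'$, which are more than $\gamma\varepsilon$ apart at $s_0$. ∎

### B Proof of Theorem 2

We need three lemmas. None of them assumes contraction.

**Lemma 8.** *If every tilt of $g\in\mathcal M$ lies in $\overline\Psi$, then $g\in\mathcal D$.*

*Proof.* Suppose $\mu\preceq\nu$ and $\mu[g]>t>\nu[g]$. Take copies $\psi_n\to g-t$ of members of $\Psi$. By left-continuity and (2), there is $b<0$ such that $\mu[\psi_n(\cdot-b)]>0>\nu[\psi_n(\cdot-b)]$ for large $n$. Then $\rho_{\psi_n}(\mu)\ge b>\rho_{\psi_n}(\nu)$, which contradicts $\mu\preceq\nu$. ∎

**Lemma 9.** *Let $f\in\mathcal D$ and let $\mu\in\mathscr P$ be atomless. The functions $h_\psi=\psi(\cdot-\rho_\psi(\mu))$, $\psi\in\Psi$, have $\mu$-mean zero, and $f-\mu[f]$ lies in the closed convex cone they generate in $L^1(\mu)$. Consequently $\mathcal D\subseteq\mathcal C$.*

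*Proof.* The map $\theta\mapsto\mu[\psi(\cdot-\theta)]$ is continuous, so $\mu[h_\psi]=0$. If the claim fails, the Hahn–Banach theorem gives $w\in L^\infty(\mu)$ with
$$\mu[wh_\psi]\ge0\ \text{ for all }\psi,\qquad \mu[w(f-\mu[f])]<0.$$
Adding a constant to $w$ changes none of these integrals, so we may assume $\mu[w]=0$ and, after scaling, $|w|\le1$. The law $\nu=(1+w)\mu$ satisfies $\nu[h_\psi]\ge0$ for all $\psi$. Hence $\mu\preceq\nu$ by (1), while $\nu[f]<\mu[f]$. This contradicts $f\in\mathcal D$.

Taking $\mu$ uniform on $[-n,n]$ gives $f_n\in\mathcal C$ with $\int_{-n}^n|f_n-f|\le1/n$. Hence $f\in\mathcal C$. ∎

To obtain compactness, we encode functions by Lorenz-type curves. Let $\mu$ have a positive density on an interval, and CDF $F$. For $f\in\mathcal M\cap L^1(\mu)$, put
$$\Lambda_f^\mu(u)=\int_0^u\big(\mu[f]-f(F^{-1}(v))\big)\,dv .$$
This curve is concave and nonnegative, and vanishes at $0$ and $1$. It is identically zero only if $f$ is $\mu$-a.e. constant. The map $f\mapsto\Lambda_f^\mu$ is linear, and continuous from $L^1(\mu)$ to the sup norm.

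Let $\mathcal K$ be the set of nonnegative concave functions on $(0,1)$ with integral $1$. Its elements are bounded by $2$ and locally equi-Lipschitz. So $\mathcal K$ is a compact convex subset of $L^1(0,1)$, in which convergence is locally uniform. By concavity,
$$\Lambda_n\to\Lambda,\quad u_n\to u\in(0,1),\quad \Lambda\text{ differentiable at }u\quad\Longrightarrow\quad\Lambda_n'(u_n)\to\Lambda'(u), \tag{3}$$
where primes denote right derivatives.

When $\mu$ has a positive density on all of $\mathbb R$, set $f_\Lambda=-\Lambda'\circ F\in\mathcal M$. By (3), the affine map $\Lambda\mapsto f_\Lambda$ is continuous. Hence $\mathcal K_{\mathcal C}=\{\Lambda\in\mathcal K:f_\Lambda\in\mathcal C\}$ is compact and convex.

We use two classical facts about a compact convex subset of a Banach space (Phelps, 2001). By Choquet's theorem, each of its points is the barycenter of a probability measure on its extreme points. By Milman's theorem, if it is the closed convex hull of a compact set $\Gamma$, then its extreme points lie in $\Gamma$.

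**Lemma 10.** *(i) Let $\mu$ have a positive density on $\mathbb R$. If $g\in L^1(\mu)$ is extreme in $\mathcal C$ and $\int\Lambda_g^\mu=1$, then $\Lambda^\mu_g$ is an extreme point of $\mathcal K_{\mathcal C}$.*

*(ii) Every nonconstant $f\in\mathcal C$ can be written pointwise as $f=\mathrm{const}+\int g_\omega\,Q(d\omega)$, where $Q$ is a probability measure and the $g_\omega$ are extreme and locally uniformly bounded.*

*Proof.* (i) Let $\Lambda_g^\mu=(\Lambda_1+\Lambda_2)/2$ in $\mathcal K_{\mathcal C}$. Then $f_{\Lambda_1}+f_{\Lambda_2}=2(g-\mu[g])$, so $f_{\Lambda_1}=ag+\text{const}$. Since $0\le\Lambda_1\le2\Lambda_g^\mu$, the curve $\Lambda_1$ vanishes at both ends. Thus $\Lambda_1=a\Lambda_g^\mu$, and integrating gives $a=1$.

(ii) Choose $\mu$ with a positive density on $\mathbb R$ such that $f\in L^1(\mu)$, and scale $f$ so that $\Lambda_f^\mu\in\mathcal K_{\mathcal C}$. Choquet's theorem gives $\Lambda_f^\mu=\int\Lambda\,Q(d\Lambda)$ pointwise, with $Q$ carried by the extreme points of $\mathcal K_{\mathcal C}$. Letting $u\to0$ and $u\to1$ shows that almost every $\Lambda$ vanishes at both ends. Such a curve equals $\Lambda_g^\mu$ for the nonconstant function $g=f_\Lambda$.

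Suppose $g=f_1+f_2$ in $\mathcal C$. Monotonicity gives $|f_i-f_i(0)|\le|g-g(0)|$, so both summands are integrable and $\Lambda=\Lambda^\mu_{f_1}+\Lambda^\mu_{f_2}$. Each nonzero term, once normalized, lies in $\mathcal K_{\mathcal C}$. Extremality of $\Lambda$ gives $\Lambda^\mu_{f_1}=a\Lambda$, so $g$ is extreme.

Finally, the uniform local Lipschitz bound lets us differentiate from the right under the integral. This gives $f-\mu[f]=\int f_\Lambda\,Q(d\Lambda)$. ∎

**Sufficiency.** By (a) and Lemma 8, all extreme elements lie in $\mathcal D$. Lemma 10(ii) and Fubini's theorem give $\mathcal C\subseteq\mathcal D$. Condition (b) and Lemma 1 now give contraction.

**Necessity.** Lemmas 1 and 9 give $\psi(\gamma\,\cdot)\in\mathcal D\subseteq\mathcal C$, which is (b). Letting $\gamma\uparrow1$ gives $\Psi\subseteq\mathcal D$, and therefore $\mathcal C=\mathcal D$.

To prove (a), let $g$ be extreme and $\inf g<t<\sup g$. Choose $\mu$ with a positive density on $\mathbb R$ such that $g\in L^1(\mu)$ and $\mu[g]=t$. Such a law is obtained by mixing any positive density that integrates $g$ with a uniform law on an interval where $g>t$, or on one where $g<t$. Scale $g$ and $t$ so that $\int\Lambda_g^\mu=1$.

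Let $\mu_n$ be $\mu$ conditioned on $[-n,n]$, with CDF $F_n$. Let $A_n$ be the set of curves $\Lambda_\chi^{\mu_n}$ that lie in $\mathcal K$, where $\chi$ ranges over copies of members of $\Psi$ with $\mu_n[\chi]=0$. Since $g\in\mathcal D$, Lemma 9 gives, for large $n$,
$$\Lambda_g^{\mu_n}\Big/\!\int\Lambda_g^{\mu_n}\ \in\ \overline{\rm conv}\,A_n .$$
The left side tends to $\Lambda_g^\mu$, because $F_n^{-1}(v)=F^{-1}\big(F(-n)+v\,\mu([-n,n])\big)$ and $g\circ F^{-1}$ is integrable.

Let $\Gamma=\bigcap_k\overline{\bigcup_{n\ge k}A_n}$. By compactness, every neighborhood of $\Gamma$ contains $A_n$ for large $n$. Hence $\Lambda_g^\mu\in\overline{\rm conv}\,\Gamma$.

Each $\Lambda\in\Gamma$ is a limit of curves $\Lambda_k=\Lambda_{\chi_k}^{\mu_{n_k}}\in A_{n_k}$ with $n_k\to\infty$. For $|x|<n_k$ we have $\chi_k(x)=-\Lambda_k'(F_{n_k}(x))$. So (3) gives $\chi_k\to f_\Lambda$. Thus $f_\Lambda$ is a limit of copies of members of $\Psi$, and in particular $\Gamma\subseteq\mathcal K_{\mathcal C}$.

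By Lemma 10(i), $\Lambda_g^\mu$ is extreme in $\mathcal K_{\mathcal C}$, hence in $\overline{\rm conv}\,\Gamma$. Milman's theorem puts it in $\Gamma$. Therefore $g-t=f_{\Lambda_g^\mu}\in\overline\Psi$. ∎

### C Proof of Corollary 3

Let $\psi$ be the score of $\ell$, and put $\psi^+=\psi\mathbb 1_{x\ge0}$ and $\psi^-=\psi\mathbb 1_{x<0}$. Both are nonconstant, and both lie in $\mathcal C$, as limits for $\tau\to1$ and $\tau\to0$.

Suppose the family is contractive. Lemma 10(ii) provides an extreme $g$. By Theorem 2, a tilt $g-t$ is a limit of functions
$$a_n\psi^+(\cdot-b_n)+a_n'\psi^-(\cdot-b_n),\qquad a_n,a_n'>0.$$
These change sign at $b_n$ and the limit takes both signs, so $(b_n)$ is bounded. Evaluating far to the right and to the left shows that $(a_n)$ and $(a_n')$ are bounded. Along a subsequence we obtain $g-t=a\psi^+(\cdot-b)+a'\psi^-(\cdot-b)$. Here $a,a'>0$, because $g-t$ takes both signs.

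Extremality makes the measures $d\psi^+$ and $d\psi^-$ proportional. They are carried by $[0,\infty)$ and $(-\infty,0]$ respectively, so both are point masses at $0$. Thus $\ell$ is linear on each side. Conversely, such a loss gives all quantiles, and $d_\Psi=W_\infty$ is contractive. ∎

### D Proof of Theorem 4

**Sufficiency.** The variable $R+\gamma Z(S')+N$ has the law of $(R+N_\gamma)+\gamma(Z(S')+N)$. Use the same $(R,S',N_\gamma)$ for both backups, and couple $Z(s')+N$ with $Z'(s')+N$ optimally at each $s'$. This gives the contraction.

**Necessity.** We proceed in three steps.

*Step 1: levels order the family.* Define the level of a bounded score as $-\inf\psi/(\sup\psi-\inf\psi)$. Copies have the same level. For a CDF $G$, the tilt $G-t$ has level $t$.

Let $\psi,\chi\in\Psi$ have levels $t<t'$. Take $t<p<t'$ and $\mu=p\delta_M+(1-p)\delta_{-M}$. For large $M$ we have $\mu[\psi]>0>\mu[\chi]$, so $\rho_\psi(\mu)>\rho_\chi(\mu)$. Since $\Psi$ is non-crossing, $\rho_\psi\ge\rho_\chi$ on all of $\mathscr P$.

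*Step 2: bounded extreme elements are unique up to translation.* Let $G$ and $\tilde G$ be two of them, normalized to be CDFs. Their tilts lie in $\overline\Psi$ by Theorem 2, and distinct tilts have distinct levels. By tameness, for all but countably many $t\in(0,1)$, the family $\Psi$ contains a copy $\psi_t$ of $G-t$ and a copy $\chi_t$ of $\tilde G-t$.

Fix $\mu$. By Step 1, the open intervals between $\rho_{\psi_t}(\mu)$ and $\rho_{\chi_t}(\mu)$ are disjoint for distinct $t$. All but countably many of them are therefore empty. So there is one $t$ for which the two statistics agree on all laws with at most two rational atoms and rational weights.

By (1), $\mu[\psi_t]\ge0\iff\mu[\chi_t]\ge0$ for these laws. Point masses show that the two scores are negative at the same rationals. Two-point laws then give $\psi_t(y)/\psi_t(x)=\chi_t(y)/\chi_t(x)$ for all rational $x,y$ with $\psi_t(x)<0\le\psi_t(y)$. The scores are thus proportional on the rationals, and everywhere by right-continuity. Hence $\tilde G$ is a translate of $G$.

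*Step 3: self-decomposability.* Apply Lemma 10(ii) to a bounded nonconstant $f\in\mathcal C$, such as a member of $\Psi$. The total increments of the $g_\omega$ integrate to that of $f$, so almost every $g_\omega$ is bounded. In particular a bounded extreme CDF $G$ exists.

By Step 2, $g_\omega=a_\omega G(\cdot-b_\omega)+\text{const}$. The parameters are measurable, being a total increment and a difference of lower medians. Therefore
$$f=\text{const}+G*\kappa\quad\text{for a finite positive measure }\kappa. \tag{4}$$
By (b), the continuous linear map $f\mapsto f(\gamma\,\cdot)$ preserves $\mathcal C$. Applying (4) to $G(\gamma\,\cdot)$ and comparing limits at $\pm\infty$ gives $G(\gamma\,\cdot)=G*\kappa_\gamma$ with $\kappa_\gamma$ a probability measure. If $Y$ has CDF $G$, this says that $Y/\gamma$ has the law of $Y$ plus an independent variable. So $Y$ and $N=-Y$ are self-decomposable.

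Since $G\in\mathcal D$, the relation $\mu\preceq\nu$ implies $\mu[G(\cdot-b)]\le\nu[G(\cdot-b)]$ for all $b$. The converse follows from (1) and from (4) applied to each member of $\Psi$. As $\mu[G(\cdot-b)]=\mathbb P(Z+N\ge b)$, the order $\preceq$ is stochastic dominance after adding $N$. Finally,
$$d_\Psi(\mu,\nu)=\inf\{\varepsilon\ge0:\mu\preceq\nu+\varepsilon,\ \nu\preceq\mu+\varepsilon\}=W_\infty(Z+N,Z'+N).$$
The last assertion of the theorem was shown in Step 2. ∎

### E Proof of Theorem 5

**Sufficiency.** Case (i) is the usual contraction of expected values. In case (ii), Lemma 8 gives $g\in\mathcal D$. Self-decomposability gives $g'(\gamma\,\cdot)=g'*\kappa_\gamma$ for a probability measure $\kappa_\gamma$. Hence
$$g(\gamma x)=g(0)+\gamma\int\big(g(x-b)-g(-b)\big)\,\kappa_\gamma(db).$$
This function lies in $\mathcal D$ by Fubini's theorem, so Lemma 1 applies.

**Necessity.** Suppose some member is not affine, and let $V=\operatorname{span}\Psi$. By Lemma 10(ii), $\mathcal C$ has a non-affine extreme element $g$.

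*Step 1: limits of copies.* Suppose $a_n\psi_n(\cdot-b_n)$ tends to a non-affine score $\chi$. The derivative bounds keep $a_n$ away from $0$ and $\infty$. Since $V$ is finite-dimensional, a subsequence of $a_n\psi_n'$ converges in $L^\infty$ to a function with limits at $\pm\infty$. If $|b_n|\to\infty$ along it, $\chi$ would be affine. So along a further subsequence $b_n\to b$, and $\chi(\cdot+b)\in V$.

By Theorem 2, each tilt of $g$ therefore has a translate $v_t=g(\cdot+b_t)-t$ in $V$. Moreover, $m=g'$ is nonconstant, lies between two positive constants, and has limits $m_\pm$ at $\pm\infty$.

*Step 2: the family consists of tilts.* All $v_t$ satisfy $v_t'(+\infty)=m_+\ne0$, so they lie on an affine line in $V$. Among any three of them, one is a convex combination of the other two. If the three shifts $b_t$ were distinct, we would have
$$m=p\,m(\cdot+u)+(1-p)\,m(\cdot+u'),\qquad p\in(0,1],\quad u,u'\ne0 .$$
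Let $\zeta$ be continuous and compactly supported, with integral zero. Then $m*\zeta$ satisfies the same equation, is continuous, and vanishes at infinity. If it were nonzero, the compact set of maximizers of $|m*\zeta|$ would be stable under adding $u$, which is impossible. So $m*\zeta=0$ for all such $\zeta$, and $m$ is constant. This is a contradiction.

Two shifts therefore coincide, so $V$ contains the constants. After translating $g$, we have $V=\operatorname{span}\{1,g\}$, and every member of $\Psi$ is a positive multiple of a tilt of $g$.

For density, fix $t\in\mathbb R$ and write $g-t=\lim a_n(g(\cdot-b_n)-t_n)$ with $t_n\in E$. By Step 1 we may assume $a_n\to a$ and $b_n\to b$, so $m=a\,m(\cdot-b)$. The limits at infinity force $a=1$. They then force $b=0$, since $m$ is nonconstant. Hence $t_n\to t$.

*Step 3: discounting.* By (b), $m(\gamma\,\cdot)$ is a distributional limit of functions $m*\kappa_n$ with $\kappa_n$ finite positive measures. Their masses are bounded, because $m$ is bounded below. Take a subsequence converging weakly on $[-\infty,\infty]$. Since $m$ has limits at infinity,
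$$m(\gamma\,\cdot)=m*\kappa_\gamma+c,$$
where $c\ge0$ and $\kappa_\gamma$ is a positive measure on $\mathbb R$, of mass $q$ say.

Let $0<\underline m<\overline m$ be the essential infimum and supremum of $m$. Then $\underline m\ge q\underline m+c$ and $\overline m\le q\overline m+c$, so
$$(1-q)\overline m\le c\le(1-q)\underline m.$$
As $c\ge0$, this forces $q=1$ and $c=0$.

*Step 4: $m$ is monotone.* By Step 3, $m(x)=\int m((x-y)/\gamma)\,\tilde\kappa_\gamma(dy)$ for a probability measure $\tilde\kappa_\gamma$. Let $\sigma=m_-\mathbb 1_{x<0}+m_+\mathbb 1_{x\ge0}$. The function $m-\sigma$ is bounded and vanishes at infinity. So, for each continuous compactly supported $\zeta$,
$$\sup_y\Big|\int\zeta(x)\big[m((x-y)/\gamma)-\sigma(x-y)\big]dx\Big|\to0\qquad(\gamma\to0).$$
Thus $m$ is a distributional limit of the functions $\sigma*\tilde\kappa_\gamma$, which are all monotone in the same direction. So $m$ is monotone, $m_-\ne m_+$, and $m=m_-(1-G)+m_+G$ for a CDF $G$. Step 3 now reads $G(\gamma\,\cdot)=G*\kappa_\gamma$, which is self-decomposability. Scaling $g$ so that $m_-+m_+=1$ gives (ii). ∎

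### F Proof of Theorem 6

**The fixed point.** The function $I_\theta$ is convex with slopes in $[\tau,1-\tau]$, and $I_\theta(\theta_j)\le c_j$ for all $j$. It is the largest function with these properties, because any such $L$ satisfies
$$L(b)\le L(\lambda\cdot\theta)+\varphi(b-\lambda\cdot\theta)\le\lambda\cdot c+\varphi(b-\lambda\cdot\theta).$$
It is also nonincreasing in $\theta$, and $I_{\theta+\varepsilon}=I_\theta(\cdot-\varepsilon)$.

Let $\Phi(\theta)_i(s)$ be the unique $b$ with $\gamma\,\mathbb E\,I_{\theta(S')}((b-R)/\gamma)=c_i$. The map $\Phi$ is monotone and satisfies $\Phi(\theta+\varepsilon)=\Phi(\theta)+\gamma\varepsilon$. It is therefore a $\gamma$-contraction in sup norm. Its fixed point $\theta^*$ is the unique zero of the expected increment.

**Part (iii).** Let $\mu$ have tilted expectiles $\theta_1<\dots<\theta_K$ and support in $[\theta_1,\theta_K]$. Let $\Pi\mu$ be obtained by splitting each point between its two neighboring $\theta_j$ so as to preserve its mean. This is the categorical projection of Bellemare et al. (2017), on a grid that depends on $\mu$.

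Each function $z\mapsto\varphi(\theta_j-z)$ is affine between nodes, so $L_{\Pi\mu}(\theta_j)=c_j$. Also, $L_{\Pi\mu}$ is affine between nodes and has the extreme slopes outside them. Hence $L_{\Pi\mu}=I_\theta$. Neighboring nodes are at most $\Delta/\tau$ apart, so $\Pi$ adds at most $\Delta^2/(4\tau^2)$ to the second moment.

Set $\eta_0=\eta^\pi$ and $\eta_{k+1}=\Pi\mathcal T\eta_k$. We show by induction that $\eta_k$ is well defined, has the true means, and is supported in
$$J=\Big[-\frac{\Delta H}\tau,\ H+\frac{\Delta H}{1-\tau}\Big].$$
If this holds for $k$, then $\mu=\mathcal T\eta_k(s)$ has the true mean $v\in[0,H]$. It is supported in $[a,b]$, where $a=-\gamma\Delta H/\tau$ and $b=H+\gamma\Delta H/(1-\tau)$. We have
$$L_\mu(a)=\tau(a-v)\ge c_1,\qquad L_\mu(b)=(1-\tau)(b-v)\le(1-\tau+\Delta)H=c_K,$$
so $\Pi\mu$ is defined. The slope of $L_\mu$ is $\tau$ to the left of $a$ and $1-\tau$ to the right of $b$. There is thus a node in $[a-\Delta/\tau,a]$ and one in $[b,b+\Delta/(1-\tau)]$. Since $1+\gamma H=H$, the law $\Pi\mu$ is supported in $J$.

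The operator $\mathcal T$ preserves convex order, and $\Pi\mu$ dominates $\mu$ in it. So every $\eta_k$ dominates $\eta^\pi$. Let $e_k$ be the largest excess second moment over the states. Since the means agree, $e_{k+1}\le\gamma^2e_k+\Delta^2/(4\tau^2)$, and so $e_k\le H\Delta^2/(4\tau^2)$.

Homogeneity of $\varphi$ gives $L_{\mathcal T\eta(s)}(b)=\gamma\,\mathbb E\,L_{\eta(S')}((b-R)/\gamma)$. So, for $k\ge1$, the tilted expectiles of $\eta_k$ follow the iteration $\Phi$ and converge to $\theta^*$. Then $L_{\eta_k(s)}\to I_{\theta^*(s)}$, and convexity gives $\eta_k(s)\to\eta_{\theta^*(s)}$ weakly. The support, the convex order and the second-moment bound all pass to the limit.

By Strassen (1965), laws in convex order admit a martingale coupling. Its mean squared displacement is the difference of the second moments. Therefore $W_2\le\sqrt H\,\Delta/(2\tau)\le H^{3/2}/(\tau K)$.

**Part (i).** Let $U$ be the random map that applies Algorithm 1 with $\alpha=1$ at every state. It is monotone, because the slopes of $I_\theta$ are at most $1$ and $I_\theta$ is nonincreasing in $\theta$. The slopes are at least $\tau$, so
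$$U(\theta+\varepsilon)\le U(\theta)+(1-\beta)\varepsilon\qquad(\varepsilon\ge0).$$
Every realization of $U$ is therefore a $(1-\beta)$-contraction in sup norm. So is $\mathbb EU$, whose fixed point is $\theta^*$.

At $\theta^*$, the random term is $\mathbb E[\varphi(\theta_i^*(s)-R-\gamma Z(S'))\mid R,S']$ with $Z(s')\sim\eta_{\theta^*(s')}$. Since $R+\gamma Z(S')\in J$, each coordinate of $U(\theta^*)$ ranges over an interval of length at most $|J|\le B$. Hence
$$\|U(\theta)-\mathbb EU(\theta)\|_\infty\le B+2\|\theta-\theta^*\|_\infty.$$

Tsitsiklis (1994) proves that asynchronous stochastic approximation of a sup-norm contraction converges almost surely under the stated step-size conditions, provided the noise is conditionally centered with conditional variance at most quadratic in the iterates. These hypotheses hold here.

**Part (ii).** We follow the decomposition of Wainwright (2019). Let $U_n$ be the map of round $n$. The variables $\xi_n=U_n(\theta^*)-\theta^*$ are independent and centered. Define
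$$P_0=0,\qquad P_n=(1-\alpha_n)P_{n-1}+\alpha_n\xi_n,\qquad X_n=\theta^{(n)}-\theta^*-P_n .$$
Contraction gives $\|X_n\|_\infty\le(1-\beta\alpha_n)\|X_{n-1}\|_\infty+\alpha_n\|P_{n-1}\|_\infty$. Since $1-\beta\alpha_n=\alpha_n/\alpha_{n-1}$ and $\alpha_0=1$,
$$\|X_n\|_\infty\le\alpha_n\Big(\|X_0\|_\infty+\sum_{k<n}\|P_k\|_\infty\Big).$$

The squared weights of $\xi_1,\dots,\xi_k$ in $P_k$ sum to at most $\alpha_k$. This follows by induction from $(1-\alpha_k)^2\alpha_{k-1}+\alpha_k^2\le\alpha_k$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\|P_k\|_\infty\le B\sqrt{\tfrac12\alpha_k\log(2nK|\mathcal S|/\delta)}\qquad\text{for all }k\le n.$$
The claim follows from $\sqrt{\alpha_n}+\alpha_n\sum_{1\le k<n}\sqrt{\alpha_k}\le3(\beta^3n)^{-1/2}$. ∎

### G Proof of Proposition 7

Let $\psi_\tau$ be the expectile score, and set
$$\nu=(1-h)\delta_0+h\delta_1,\qquad\mu=(1-2h)\delta_0+h\delta_h+h\delta_1 .$$
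Take $\eta=(\delta_0,\mu,\delta_{-1})$ and $\eta'=(\delta_0,\nu,\delta_{-1})$.

*Before the backup.* Let $e\in(0,1)$ be the $\tau$-expectile of $\nu$. Then
$$0\le\mu[\psi_\tau(\cdot-e)]=h\big(\psi_\tau(h-e)-\psi_\tau(-e)\big)\le(1-\tau)h^2 .$$
For $\tau\le\frac12$, the last inequality holds because the slopes of $\psi_\tau$ are at most $1-\tau$. For $\tau\ge\frac12$, it holds because $e$ is at least the mean $h$, so both arguments are nonpositive.

Owing to the atom at $0$, the map $\theta\mapsto\mu[\psi_\tau(\cdot-\theta)]$ decreases at rate at least $(1-\tau)/2$ for $\theta\ge e$. So $d_\Psi(\mu,\nu)\le2h^2$.

*After the backup.* Take $\tau=1/(1+h)$, so that $\psi_\tau$ is proportional to $\max(x,0)+h\min(x,0)$. The expectile of $\frac12(\nu+\delta_{-1})$ is $0$. For $\frac12(\mu+\delta_{-1})$ and $\theta\in[0,h]$, the expected score is proportional to
$$(1-\theta)+(h-\theta)-(1-2h)\theta-(1+\theta)=h-(4-2h)\theta .$$
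Its root is at least $h/4$. Discounting multiplies both expectiles by $\gamma$, which gives the second inequality.

*The Huber family.* Scale all atoms by $\kappa/2$. Each statistic lies in the convex hull of the support, so all residuals have absolute value at most $\kappa$. The quantile Huber statistics then equal the expectiles. In both cases the amplification is at least $\gamma/(8h)$, which is unbounded as $h\to0$. ∎
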